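\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Strategyproof, Proportional and Efficient Chore Division for Two Players:\\ Two Marginal Costs Are Possible, Three Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In chore division, a divisible burden is shared among players who disagree about which parts of it are worst. A deterministic algorithm can be both strategyproof and proportional when every marginal cost is $0$ or $1$, but for two players this is impossible with arbitrary piecewise constant costs. Francis raised the intermediate case, in which marginal costs come from a finite set. I show that for two players with any fixed workloads, a deterministic, strategyproof, proportional and Pareto efficient algorithm exists if and only if the set has at most two elements. The new algorithm behind this result remains strategyproof and proportional when each player has their own private pair of costs. With three or more costs, strategyproofness and proportionality alone are incompatible for two players, except possibly when the workloads are equal and there are exactly three equally spaced costs. For any larger number of players, any three costs make them incompatible for some unequal workloads.
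\end{abstract}

\section{Introduction}

Cake cutting asks how to share a divisible good among players who value its parts differently. Since \citet{steinhaus}, the basic standard of fairness has been proportionality: each player should receive at least their due fraction of the whole, by their own measure. Chore division asks the same question about a burden, such as the hours of a shift. All of it must be assigned, and nobody should bear more than their due fraction.

An algorithm can only be fair with respect to the preferences it is told. It is strategyproof if no player ever gains by reporting false ones. With randomization, fairness is compatible with strategyproofness in expectation \citep{mossel, chen}. This paper concerns deterministic algorithms, for which the answer depends on what the players' preferences can be. The chores are modeled as an interval, and a player reports a marginal cost at each point. The report is piecewise constant if it is a step function, and piecewise uniform if it is a step function with values $0$ and $1$.

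For piecewise uniform preferences the results are positive. \citet{chen} gave a strategyproof, envy-free and Pareto efficient cake cutting algorithm that discards unwanted cake, and \citet{maya} characterized the strategyproof and efficient algorithms for two players. \citet{bhs} removed the need to discard anything when there are two players, which also solves two-player chore division. The split rulership algorithm of \citet{francis} divides chores in a strategyproof, proportional and efficient way among any number of players, with any workloads.

For piecewise constant preferences the results are negative. \citet{aziz}, \citet{menon}, \citet{bei17} and \citet{sanpui} proved impossibility under added requirements such as efficiency or connected pieces. \citet{bst} then showed that strategyproofness and proportionality are by themselves incompatible for two players. Their proof uses the five marginal values $\delta$, $2\delta$, $\frac12$, $1-\delta$ and $1$, for a small $\delta$. They also showed that restricting the shape of the preferences can help, by giving an algorithm for monotone ones.

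\citet{francis} proposed restricting the marginal costs to a finite set instead, and noted that no algorithm was known for such a class. The simplest new case is that of two positive costs, where a night hour is worse than a day hour but no hour is free. The piecewise uniform algorithms depend on having a cost of zero. Under split rulership, for example, a player can be handed almost all of the chores on the grounds that they cost that player nothing.

Two-valued preferences are better understood for a fixed list of homogeneous divisible items. There \citet{butao} gave a strategyproof, fair and efficient rule for goods and an impossibility result for efficient rules with three values, and \citet{li} extended the positive result to chores. These rules do not settle the problem on an interval. With homogeneous items, a player can be given half of every item. On an interval the algorithm must say \emph{which} half, and a player can exploit that choice by hiding the finer structure of their preferences.

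\subsection{My Results}

I determine which sets of marginal costs allow a strategyproof, proportional and efficient algorithm for two players.

\begin{thm}\label{thm:main}
Let $S$ be a nonempty set of nonnegative numbers. Consider deterministic algorithms for two players with fixed positive workloads, whose valuations are piecewise constant with values in $S$.
\begin{enumerate}
\item[(a)] If $S$ has at most two elements, there is a strategyproof, proportional and Pareto efficient algorithm.
\item[(b)] If $S$ has at least three elements, there is no such algorithm.
\item[(c)] If $S$ has at least three elements, there is not even a strategyproof and proportional algorithm, except possibly when the workloads are equal and $S$ consists of exactly three equally spaced numbers.
\end{enumerate}
\end{thm}

Part (a) was known when $0 \in S$. For positive costs it comes from a new algorithm, which I call the backlog algorithm. It never reads the numerical costs, and it is strategyproof and proportional even if each player has a different, private pair of them. To my knowledge it is the first deterministic algorithm with these two properties that allows two nonzero marginal values arranged in an arbitrary pattern.

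Parts (b) and (c) refine the argument of \citet{bst} so that it needs only three costs, which may be arbitrarily close together. The same argument shows that for every $n \geq 3$ and any three costs, there are workloads for which no $n$-player algorithm is strategyproof and proportional (Corollary \ref{cor:many}). The two-player results carry over to cake cutting in which the whole cake must be allocated. I do not obtain an algorithm for two positive costs and three or more players.

\section{Preliminaries}

The chores are the interval $C = [0,1)$. A \textit{segment} is a finite union of subintervals of $C$, with arbitrary real endpoints. Its length is $|A|$, its complement in $C$ is $\bar A$, and its indicator function is $\mathbf{1}_A$. Segments that differ in finitely many points are regarded as equal. Statements about step functions, including the derivatives of piecewise linear functions, are likewise allowed finitely many exceptions in any bounded interval.

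Each player $P_i$ has a \textit{valuation} $v_i$, a nonnegative step function on $C$. The cost to $P_i$ of a segment $A$ is $v_i(A) = \int_A v_i$. A valuation is \textit{$S$-valued} if all its values lie in $S$. It is \textit{two-valued} if there are numbers $a_i < b_i$ and a segment $V_i$ such that $v_i = b_i$ on $V_i$ and $v_i = a_i$ elsewhere. I say that $P_i$ \textit{marks} the chores in $V_i$. For a constant valuation, take $V_i = \emptyset$.

Each player has a \textit{workload} $w_i > 0$, and the workloads sum to $1$. An \textit{algorithm} for given workloads and a given class of valuations is a function that takes one valuation from the class for each player and returns a partition of $C$ into segments $D_1, \dots, D_n$. No bound is placed on its complexity.

An algorithm is \textit{proportional} if $v_i(D_i) \leq w_i v_i(C)$ for every input and every $i$. It is \textit{strategyproof} if $v_i(D_i) \leq v_i(D_i^*)$ whenever $D_i^*$ is what $P_i$ receives after replacing $v_i$ by another valuation from the class, with the other reports unchanged. It is \textit{$\varepsilon$-proportional} or \textit{$\varepsilon$-strategyproof} if the corresponding inequality holds with $\varepsilon$ added to its right side. It is \textit{Pareto efficient} if, for every input, no other partition lowers one player's cost without raising another's.

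I use one earlier result, and only for the case $0 \in S$ of Theorem \ref{thm:main}(a): for $\{0,1\}$-valued valuations and any workloads, the split rulership algorithm is strategyproof, proportional and Pareto efficient \citep{francis}.

\section{The Backlog Algorithm}

There are two players, with two-valued valuations. The algorithm reads only $V_1$ and $V_2$, and it will always assign $P_i$ a segment of length exactly $w_i$. Fixing the size of each share is also a feature of the rules of \citet{butao} and \citet{li}. Here it lets both players' costs be written in the same form. Put
\[ U_1 = V_1, \qquad U_2 = \bar V_2. \]
For any partition with $|D_1| = w_1$, and for either $i$,
\begin{equation}\label{eq:cost}
v_i(D_i) - w_i v_i(C) = (b_i - a_i)\big(|U_i \cap D_1| - w_1|U_i|\big).
\end{equation}
Indeed, the left side equals $(b_i-a_i)(|V_i \cap D_i| - w_i|V_i|)$, and
\[ |V_2 \cap D_2| - w_2|V_2| = w_1|V_2| - |V_2 \cap D_1| = |U_2 \cap D_1| - w_1|U_2|. \]
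So $P_i$ wants $|U_i \cap D_1|$ to be small, and is treated proportionally when it is at most $w_1|U_i|$.

Let $E_i$ be the chores that are easy for $P_i$ alone:
\[ E_1 = V_2 \cap \bar V_1 = \bar U_1 \cap \bar U_2, \qquad E_2 = V_1 \cap \bar V_2 = U_1 \cap U_2. \]
Both players would like $E_1$ to go to $P_1$ and $E_2$ to go to $P_2$.

Call the input \textit{saturated} if $|E_i| \geq w_i$ for some $i$. In that case take the first such $i$, assign $P_i$ the leftmost part of $E_i$ of length $w_i$, and assign everything else to the other player.

Otherwise $|E_1| < w_1$ and $|E_2| < w_2$. Join the ends of $C$ into a circle, by extending every segment to the real line with period $1$. Define the two \textit{backlogs}
\[ Q_1(x) = \max_{s \leq x}\ \big(|E_1 \cap [s,x]| - w_1(x-s)\big), \]
\[ Q_2(x) = \max_{t \geq x}\ \big(|E_2 \cap [x,t]| - w_2(t-x)\big). \]
Lengthening either interval by a full period lowers the expression, so both maxima are attained within distance $1$ of $x$. These are instances of the formula of \citet{loynes} for the work waiting in a queue. $P_1$ runs ahead of their workload by taking all of $E_1$, and is repaid by resting on the chores to its right. $P_2$ takes all of $E_2$, and is repaid on the chores to its left.

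The chores are assigned according to which backlog is larger.
\begin{enumerate}
\item Where $Q_1 > Q_2$, $P_1$ takes the chores in $E_1$ and $P_2$ takes the rest.
\item Where $Q_2 \geq Q_1$ and $Q_2 > 0$, $P_2$ takes the chores in $E_2$ and $P_1$ takes the rest.
\item The set where $Q_1 = Q_2 = 0$ is cut at $0$ and at every endpoint of $V_1$ and $V_2$. Call the resulting intervals \textit{idle}. $P_1$ takes the leftmost fraction $w_1$ of each idle interval, and $P_2$ takes the rest.
\end{enumerate}

Between consecutive endpoints of $V_1$ and $V_2$, each backlog has at most two linear pieces. If the reports have $m$ endpoints in all, the result therefore consists of $O(m+1)$ intervals. Figure \ref{fig:run} shows an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.2]
\node[anchor=east] at (-0.1,0) {$V_1$};
\node[anchor=east] at (-0.1,-0.5) {$V_2$};
\node[anchor=east] at (-0.1,-2) {backlogs};
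\node[anchor=east] at (-0.1,-3.3) {$D_1$};
\node[anchor=east] at (-0.1,-3.8) {$D_2$};

\draw[|-|] (3,0) -- (4,0);
\draw[|-|] (5,0) -- (8,0);
\draw[|-|] (1,-0.5) -- (4,-0.5);
\draw[|-|] (6,-0.5) -- (8,-0.5);

\draw[|-|] (0,-2.3) -- (8,-2.3);
\draw[thick] (1,-2.3) -- (3,-1.3) -- (5,-2.3);
\draw[thick,dashed] (4,-2.3) -- (5,-1.8) -- (6,-2.3);
\node[anchor=south] at (3,-1.3) {$Q_1$};
\node[anchor=south] at (5,-1.8) {$Q_2$};
\draw[thin] (4.5,-2.05) -- (4.5,-2.4);
\node[anchor=north] at (4.5,-2.35) {$k$};
\node[anchor=north] at (2,-2.35) {$E_1$};
\node[anchor=north] at (5.5,-2.35) {$E_2$};

\draw[|-|] (0,-3.3) -- (0.5,-3.3);
\draw[|-|] (1,-3.3) -- (3,-3.3);
\draw[|-|] (4.5,-3.3) -- (5,-3.3);
\draw[|-|] (6,-3.3) -- (7,-3.3);

\draw[|-|] (0.5,-3.8) -- (1,-3.8);
\draw[|-|] (3,-3.8) -- (4.5,-3.8);
\draw[|-|] (5,-3.8) -- (6,-3.8);
\draw[|-|] (7,-3.8) -- (8,-3.8);
\end{tikzpicture}
\caption{The backlog algorithm with $w_1 = w_2 = \frac12$. There is an idle interval at each end. Between them, rule 1 applies to the left of $k$ and rule 2 to the right.}
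\label{fig:run}
\end{figure}

\subsection{Proportionality}

It helps to describe a division by how far $P_1$ is ahead of their workload. A \textit{path} is a continuous, piecewise linear function $H$ on the real line with period $1$, minimum $0$, and slopes between $-w_1$ and $w_2$. Its \textit{share} is the function $h = H' + w_1$, which takes values in $[0,1]$. An \textit{excursion} of $H$ is a maximal open interval on which $H > 0$.

A path \textit{respects} a segment $U$ if every excursion $(s,t)$ has a point $k \in [s,t]$, called its \textit{cut}, such that
\begin{equation}\label{eq:respect}
h = 0 \text{ on } (s,k) \cap U, \qquad h = 1 \text{ on } (k,t) \cap \bar U.
\end{equation}

\begin{lem}\label{lem:G}
For an unsaturated input, $G = \max(Q_1,Q_2)$ is a path that respects both $U_1$ and $U_2$. Its share $g$ is $1$ on $E_1$ and $0$ on $E_2$. Moreover $|D_1| = w_1$, and $|U_i \cap D_1| = \int_{U_i} g$ for each $i$.
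\end{lem}

\begin{proof}
Let $F_i(x) = \int_0^x (\mathbf{1}_{E_i} - w_i)$. Then
\[ Q_1(x) = F_1(x) - \min_{s \leq x} F_1(s), \qquad Q_2(x) = \max_{t \geq x} F_2(t) - F_2(x). \]
Both backlogs are thus continuous, piecewise linear and nonnegative, and they have period $1$. Each has a zero, since $Q_1$ vanishes at any point attaining the minimum above and $Q_2$ vanishes at any point attaining the maximum. $Q_i$ is positive in the interior of $E_i$, where $F_i$ is strictly increasing. The running minimum is locally constant where $Q_1 > 0$, and the running maximum is locally constant where $Q_2 > 0$. Hence
\begin{equation}\label{eq:slopes}
Q_1' = \mathbf{1}_{E_1} - w_1 \text{ where } Q_1 > 0, \qquad Q_2' = \mathbf{1}_{\bar E_2} - w_1 \text{ where } Q_2 > 0.
\end{equation}
As $E_1 \subseteq \bar E_2$, the difference $Q_2 - Q_1$ is nondecreasing on any interval where both backlogs are positive.

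I claim that if $G > 0$ on $[x,y]$ and $Q_2(x) \geq Q_1(x)$, then $Q_2(y) \geq Q_1(y)$. If not, let $z < y$ be the last point of $[x,y]$ at which $Q_2 \geq Q_1$. Then $Q_1(z) = Q_2(z) = G(z) > 0$. Both backlogs are positive near $z$, so $Q_2 \geq Q_1$ just to the right of $z$, which contradicts the choice of $z$.

If $G$ were positive everywhere, the claim and periodicity would give either $Q_2 \geq Q_1$ everywhere or $Q_1 > Q_2$ everywhere. Then $G$ would be one of the backlogs, and would have a zero after all. So $G$ has minimum $0$.

The claim also shows that each excursion $(s,t)$ of $G$ has a point $k \in [s,t]$ such that rule 1 applies on $(s,k)$ and rule 2 applies on $(k,t)$. By \eqref{eq:slopes},
\[ g = \mathbf{1}_{E_1} \text{ on } (s,k), \qquad g = \mathbf{1}_{\bar E_2} \text{ on } (k,t). \]
On idle intervals $g = w_1$. So $G$ is a path. It respects $U_i$ because $E_1 \subseteq \bar U_i$ and $E_2 \subseteq U_i$. The interiors of $E_1$ and $E_2$ lie within excursions, so $g = 1$ on $E_1$ and $g = 0$ on $E_2$.

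Finally, $g = \mathbf{1}_{D_1}$ on the excursions. On an idle interval the two functions have the same integral, and the interval lies wholly inside or wholly outside $U_i$. Therefore $|U_i \cap D_1| = \int_{U_i} g$, and $|D_1| = \int_C g = w_1$ by the periodicity of $G$.
\end{proof}

\begin{lem}\label{lem:sat}
For a saturated input and either $i$, $D_1$ minimizes $|U_i \cap A|$ over all segments $A$ of length $w_1$.
\end{lem}

\begin{proof}
If $D_1 \subseteq E_1$, then $|U_i \cap D_1| = 0$. If $D_2 \subseteq E_2$, then $D_1$ contains all of $\bar U_i$, so no segment of the same length contains less of $U_i$.
\end{proof}

\begin{thm}\label{thm:prop}
For two players with two-valued valuations, the backlog algorithm is proportional.
\end{thm}

\begin{proof}
By \eqref{eq:cost}, it is enough to show that $|U_i \cap D_1| \leq w_1|U_i|$. For a saturated input this follows from Lemma \ref{lem:sat}, by comparison with a segment made of a fraction $w_1$ of $U_i$ and a fraction $w_1$ of $\bar U_i$.

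For an unsaturated input, Lemma \ref{lem:G} gives
\[ |U_i \cap D_1| - w_1|U_i| = \int_{U_i} G'. \]
The integral may be taken over a period that begins at a zero of $G$, and only the excursions contribute to it. Let $(s,t)$ be an excursion with cut $k$. On $(s,k) \cap U_i$ the slope $G'$ is negative. On $(k,t) \cap \bar U_i$ it is positive, so
\[ \int_{(k,t) \cap U_i} G' \leq \int_k^t G' = -G(k) \leq 0. \]
Every excursion therefore contributes at most $0$.
\end{proof}

\subsection{Strategyproofness}

The proof has two steps. Whatever one player reports, the resulting division respects the other player's segment. Among all divisions that do so, the truthful one is best for the first player.

The \textit{path of a division} with $|D_1| = w_1$ is the unique path whose share is $\mathbf{1}_{D_1}$. Unlike $G$, it records exactly how the idle intervals are split. This matters because a player who lies may care about the difference between the two parts of an idle interval.

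\begin{lem}\label{lem:respect}
For every input, the path $H$ of the division returned by the algorithm respects both $U_1$ and $U_2$.
\end{lem}

\begin{proof}
Suppose the input is saturated. If $D_1 \subseteq E_1$, then $h = 0$ on all of $U_i$, and every excursion $(s,t)$ has the cut $k = t$. If $D_2 \subseteq E_2$, then $h = 1$ on all of $\bar U_i$, and every excursion has the cut $k = s$.

Suppose the input is unsaturated. Then $H$ is obtained from $G$ by placing a triangular peak over each idle interval. Its excursions are the excursions of $G$, which are covered by Lemma \ref{lem:G}, and the idle intervals. An idle interval $(s,t)$ lies either in $U_i$ or in $\bar U_i$. Take $k = s$ in the first case and $k = t$ in the second. Both sets in \eqref{eq:respect} are then empty.
\end{proof}

\begin{lem}\label{lem:compare}
Let the input be unsaturated, and let $\{i,j\} = \{1,2\}$. If $H$ is any path that respects $U_j$, then $\int_{U_i} h \geq \int_{U_i} g$.
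\end{lem}

\begin{proof}
Let $L = H - G$, so that $L' = h - g$. At a zero of $H$ we have $L \leq 0$, and at a zero of $G$ we have $L \geq 0$, so $L$ has a zero. Integrate over a period that begins there. Intervals on which $L$ vanishes contribute nothing. It remains to show that
\[ \int_{(x,y) \cap U_i} L' \geq 0 \]
for each maximal open interval $(x,y)$ on which $L \neq 0$. Note that $L(x) = L(y) = 0$.

Suppose first that $L > 0$ on $(x,y)$. Then $(x,y)$ lies in an excursion of $H$. Let $k$ be the cut of that excursion for $U_j$, moved to the nearer endpoint of $[x,y]$ if it lies outside that interval.

A point of $(x,k) \cap \bar U_i$ lies either in $U_j$, where $h = 0$, or in $\bar U_i \cap \bar U_j = E_1$, where $g = 1$. In both cases $L' \leq 0$. Hence
\[ \int_{(x,k) \cap U_i} L' \geq \int_x^k L' = L(k) \geq 0. \]
A point of $(k,y) \cap U_i$ lies either in $\bar U_j$, where $h = 1$, or in $U_i \cap U_j = E_2$, where $g = 0$. In both cases $L' \geq 0$, so the rest of the integral is also nonnegative.

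Now suppose that $L < 0$ on $(x,y)$. Then $(x,y)$ lies in an excursion of $G$, and $G$ respects $U_i$. Let $k$ be the cut of that excursion, again moved into $[x,y]$. On $(x,k) \cap U_i$ we have $g = 0$, so $L' \geq 0$. On $(k,y) \cap \bar U_i$ we have $g = 1$, so $L' \leq 0$, and
\[ \int_{(k,y) \cap U_i} L' \geq \int_k^y L' = -L(k) \geq 0. \qedhere \]
\end{proof}

\begin{thm}\label{thm:sp}
For two players with two-valued valuations, the backlog algorithm is strategyproof.
\end{thm}

\begin{proof}
Let $P_i$ make a false report while the report of $P_j$ stays fixed, and let $(D_1^*, D_2^*)$ be the result. Both $D_1$ and $D_1^*$ have length $w_1$. By \eqref{eq:cost} it is enough to show that $|U_i \cap D_1^*| \geq |U_i \cap D_1|$, where $U_i$ comes from the true valuation.

If the truthful input is saturated, this is Lemma \ref{lem:sat}. Otherwise, let $H$ be the path of $(D_1^*,D_2^*)$. The false input has the same $U_j$ as the true one, so $H$ respects $U_j$ by Lemma \ref{lem:respect}. Applying Lemmas \ref{lem:compare} and \ref{lem:G} to the truthful input,
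\[ |U_i \cap D_1^*| = \int_{U_i} h \geq \int_{U_i} g = |U_i \cap D_1|. \qedhere \]
\end{proof}

\subsection{Efficiency}

So far the two players' costs have been unrelated. For efficiency I assume that they come from the same pair.

\begin{thm}\label{thm:eff}
If both valuations are $\{a,b\}$-valued with $0 < a < b$, the backlog algorithm run on the segments $V_i = \{x : v_i(x) = b\}$ is strategyproof, proportional and Pareto efficient.
\end{thm}

\begin{proof}
Equation \eqref{eq:cost} holds with $a_i = a$ and $b_i = b$, including when a valuation is constant, so Theorems \ref{thm:prop} and \ref{thm:sp} apply.

For an unsaturated input, $P_1$ receives all of $E_1$ and $P_2$ receives all of $E_2$. Everywhere else $v_1 = v_2$. The division therefore minimizes $v_1(D_1) + v_2(D_2)$ over all partitions.

For a saturated input, say with $D_1 \subseteq E_1$, we have $b\,v_1 \geq ab \geq a\,v_2$ at every point, with equality throughout on $E_1$. The division therefore minimizes $b\,v_1(D_1) + a\,v_2(D_2)$. The case $D_2 \subseteq E_2$ is the same with the players exchanged. A partition that minimizes a sum of the two costs with positive coefficients is Pareto efficient.
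\end{proof}

A set $S$ with at most two elements is contained in some $\{a,b\}$ with $0 \leq a < b$. Theorem \ref{thm:eff} covers $a > 0$, and the split rulership algorithm covers $a = 0$ after rescaling. This proves Theorem \ref{thm:main}(a).

\section{Three Marginal Costs}

Fix costs $0 \leq a < b < c$, workloads $w_1$ and $w_2$, and a number $\varepsilon \geq 0$. Suppose that a two-player algorithm for $\{a,b,c\}$-valued valuations is $\varepsilon$-strategyproof and $\varepsilon$-proportional. Let $f(v_1,v_2)$ be the segment it assigns to $P_1$.

The plan is that of \citet{bst}. Two outputs $X$ and $Y$ of the algorithm are shown to persist when one player's report is changed to suit them, and then both players' reports are changed at once. What is new is a pair of final inputs that use only the three given costs and that yield opposite inequalities.

Write $x \lesssim y$ if $x \leq y + K\varepsilon$ for a constant $K$ that depends only on $a$, $b$ and $c$. Write $x \approx y$ if $x \lesssim y$ and $y \lesssim x$. When $\varepsilon = 0$ these mean $\leq$ and $=$. For a step function $v$ and a segment $D$, define the \textit{excess}
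\[ e(v,D) = \int_D v - w_1 \int_C v, \]
which is linear in $v$. If $P_1$ receives $D$, then $P_1$ pays $e(v_1,D)$ more than their proportional share and $P_2$ pays $e(v_2,D)$ less than theirs. For $D = f(v_1,v_2)$, proportionality thus says that
\begin{equation}\label{eq:fair}
e(v_1,D) \lesssim 0 \lesssim e(v_2,D).
\end{equation}

\subsection{Two Forced Divisions}

Say that an $\{a,b,c\}$-valued valuation $v$ \textit{favors} a segment $A$ if, for $\theta = \frac{a+b}{2}$ or for $\theta = \frac{b+c}{2}$, we have $v < \theta$ on $A$ and $v > \theta$ on $\bar A$. Let $A \triangle B$ denote the symmetric difference.

\begin{lem}\label{lem:pin}
If $v$ favors $A$, $v(B) \lesssim v(A)$, and $|B| \gtrsim |A|$, then $|A \triangle B| \approx 0$.
\end{lem}

\begin{proof}
Let $\gamma = \frac12\min(b-a,\,c-b)$. The function $(v - \theta)(\mathbf{1}_B - \mathbf{1}_A)$ is at least $\gamma$ on $A \triangle B$ and is zero elsewhere. Since $0 < \theta < c$,
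\[ \gamma\,|A \triangle B| \leq \big(v(B) - v(A)\big) - \theta\big(|B| - |A|\big) \lesssim 0. \qedhere \]
\end{proof}

Let $u$ be the constant valuation $c$, and let $X = f(u,u)$. By \eqref{eq:fair}, $|X| \approx w_1$.

\begin{lem}\label{lem:X}
If $v_2$ favors $\bar X$, then for every $v_1$ the segment $D = f(v_1,v_2)$ satisfies $|D| \gtrsim w_1$ and $e(v_1,D) \lesssim e(v_1,X)$.
\end{lem}

\begin{proof}
Let $B = f(u,v_2)$. Proportionality for $P_1$ gives $|B| \lesssim w_1$, so $|\bar B| \gtrsim |\bar X|$. $P_2$ could obtain $\bar X$ by reporting $u$, so $v_2(\bar B) \lesssim v_2(\bar X)$. By Lemma \ref{lem:pin}, $|B \triangle X| \approx 0$.

Now keep $v_2$ fixed. If $P_1$ has valuation $u$ they could report $v_1$, so $|D| \gtrsim |B| \approx w_1$. If $P_1$ has valuation $v_1$ they could report $u$, so $v_1(D) \lesssim v_1(B) \approx v_1(X)$.
\end{proof}

Let $p$ be the valuation equal to $c$ on $X$ and $a$ on $\bar X$. Let $q$ be the valuation equal to $c$ on $X$ and $b$ on $\bar X$. Put $Y = f(q,p)$, and split the chores into four parts:
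\[ R_1 = X \cap Y, \qquad R_2 = X \cap \bar Y, \qquad R_3 = \bar X \cap Y, \qquad R_4 = \bar X \cap \bar Y. \]

\begin{lem}\label{lem:sizes}
We have $e(p,Y) \approx 0$ and $|Y| \approx w_1$. The four parts have lengths $|R_1| \approx w_1^2$, $|R_2| \approx |R_3| \approx w_1w_2$ and $|R_4| \approx w_2^2$.
\end{lem}

\begin{proof}
Since $p$ favors $\bar X$, Lemma \ref{lem:X} gives $e(u,Y) \gtrsim 0$. By \eqref{eq:fair}, $e(p,Y) \gtrsim 0$ and $e(q,Y) \lesssim 0$. But
\[ q = \frac{c-b}{c-a}\,p + \frac{b-a}{c-a}\,u, \]
and both coefficients are positive. Hence $e(p,Y) \approx 0$ and $e(u,Y) \approx 0$. The second relation says that $|Y| \approx w_1$. As
\[ e(p,Y) = a\big(|Y| - w_1\big) + (c-a)\big(|R_1| - w_1|X|\big), \]
the first gives $|R_1| \approx w_1^2$. The other three lengths follow from $|X| \approx |Y| \approx w_1$.
\end{proof}

\begin{lem}\label{lem:Y}
If $v_1$ favors $Y$, then for every $v_2$ the segment $D = f(v_1,v_2)$ satisfies $e(p,D) \lesssim 0$.
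\end{lem}

\begin{proof}
Let $B = f(v_1,p)$. By Lemma \ref{lem:X}, $|B| \gtrsim w_1 \approx |Y|$. $P_1$ could obtain $Y$ by reporting $q$, so $v_1(B) \lesssim v_1(Y)$. By Lemma \ref{lem:pin}, $|B \triangle Y| \approx 0$.

Now keep $v_1$ fixed. If $P_2$ has valuation $p$ they could report $v_2$, so $e(p,D) \lesssim e(p,B) \approx e(p,Y) \approx 0$.
\end{proof}

\subsection{Impossibility}

Consider the two inputs below. In each, $v_1$ favors $Y$ and $v_2$ favors $\bar X$, so Lemmas \ref{lem:X} and \ref{lem:Y} both apply.

\begin{center}
\begin{tabular}{llcccc}
\toprule
 & & $R_1$ & $R_2$ & $R_3$ & $R_4$ \\
\midrule
For comparison & $p$ & $c$ & $c$ & $a$ & $a$ \\
\midrule
First input & $v_1$ & $a$ & $c$ & $b$ & $c$ \\
 & $v_2$ & $b$ & $c$ & $a$ & $a$ \\
\midrule
Second input & $v_1$ & $a$ & $b$ & $a$ & $c$ \\
 & $v_2$ & $c$ & $c$ & $a$ & $b$ \\
\bottomrule
\end{tabular}
\end{center}

For the input under discussion, let $D = f(v_1,v_2)$ and $d_j = |D \cap R_j| - w_1|R_j|$. Then $d_j = e(\mathbf{1}_{R_j},D)$, and $-w_1|R_j| \leq d_j \leq w_2|R_j|$.

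\begin{lem}\label{lem:first}
We have $(b-a)w_1^2w_2 \lesssim (c-b)w_1w_2^2$. If $\varepsilon = 0$, the division returned on the first input is not Pareto efficient.
\end{lem}

\begin{proof}
In the first input $v_2 = p - (c-b)\mathbf{1}_{R_1}$. By \eqref{eq:fair} and Lemma \ref{lem:Y},
\[ 0 \lesssim e(v_2,D) = e(p,D) - (c-b)d_1 \lesssim -(c-b)d_1, \]
so $d_1 \lesssim 0$. Also $v_1 = c - (c-a)\mathbf{1}_{R_1} - (c-b)\mathbf{1}_{R_3}$. Using $|D| \gtrsim w_1$,
\[ e(v_1,D) = c\big(|D| - w_1\big) - (c-a)d_1 - (c-b)d_3 \gtrsim -(c-b)d_3. \]
The segment $X$ contains $R_1$ and misses $R_3$, so by Lemma \ref{lem:sizes},
\[ e(v_1,X) \approx -(c-a)w_2|R_1| + (c-b)w_1|R_3| \approx -(b-a)w_1^2w_2. \]
Lemma \ref{lem:X} says that $e(v_1,D) \lesssim e(v_1,X)$. Therefore
\[ (b-a)w_1^2w_2 \lesssim (c-b)d_3 \leq (c-b)w_2|R_3| \approx (c-b)w_1w_2^2. \]

If $\varepsilon = 0$, we have shown that $d_1 \leq 0$ and $d_3 > 0$. So $P_2$ holds a positive length of $R_1$, and $P_1$ holds a positive length of $R_3$. If they trade equal lengths of these, each replaces chores of marginal cost $b$ by chores of marginal cost $a$.
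\end{proof}

This proves Theorem \ref{thm:main}(b), since an algorithm for $S$ restricts to an algorithm for any three elements of $S$.

\begin{lem}\label{lem:second}
We have $(c-b)w_1w_2^2 \lesssim (b-a)w_1^2w_2$.
\end{lem}

\begin{proof}
In the second input $v_2 = p + (b-a)\mathbf{1}_{R_4}$. By \eqref{eq:fair} and Lemma \ref{lem:Y},
\[ 0 \lesssim e(v_2,D) = e(p,D) + (b-a)d_4 \lesssim (b-a)d_4, \]
so $d_4 \gtrsim 0$. Also $v_1 = a + (b-a)\mathbf{1}_{R_2} + (c-a)\mathbf{1}_{R_4}$. Using $|D| \gtrsim w_1$ and $a \geq 0$,
\[ e(v_1,D) \gtrsim (b-a)d_2 \geq -(b-a)w_1|R_2| \approx -(b-a)w_1^2w_2. \]
The segment $X$ contains $R_2$ and misses $R_4$, so
\[ e(v_1,X) \approx (b-a)w_2|R_2| - (c-a)w_1|R_4| \approx -(c-b)w_1w_2^2. \]
The result follows from $e(v_1,D) \lesssim e(v_1,X)$.
\end{proof}

\begin{thm}\label{thm:three}
Let $0 \leq a < b < c$, and suppose that $w_1 \neq w_2$ or $b - a \neq c - b$. Then there is an $\varepsilon > 0$ for which no two-player algorithm for $\{a,b,c\}$-valued valuations is $\varepsilon$-strategyproof and $\varepsilon$-proportional.
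\end{thm}

\begin{proof}
Suppose such an algorithm exists for every $\varepsilon > 0$. The constants in Lemmas \ref{lem:first} and \ref{lem:second} do not depend on the algorithm or on $\varepsilon$, so letting $\varepsilon$ tend to $0$ gives
\[ (b-a)w_1 = (c-b)w_2. \]
Exchanging the names of the players gives $(b-a)w_2 = (c-b)w_1$. Adding the two equations shows that $b - a = c - b$, and then $w_1 = w_2$.
\end{proof}

If $S$ has four elements $a < b < c < d$, the triples $\{a,b,c\}$ and $\{a,b,d\}$ cannot both be equally spaced. So Theorem \ref{thm:three} applies to some triple in $S$ in every case covered by Theorem \ref{thm:main}(c). This completes the proof of Theorem \ref{thm:main}.

\begin{cor}\label{cor:many}
For every $n \geq 3$ and every set $S$ of at least three nonnegative numbers, there are workloads for which no $n$-player algorithm for $S$-valued valuations is strategyproof and proportional.
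\end{cor}

\begin{proof}
Choose $a < b < c$ in $S$, and take $\varepsilon$ from Theorem \ref{thm:three} for the workloads $\frac13$ and $\frac23$. Let $0 < \eta < \min(\frac{\varepsilon}{c}, \frac23)$. Give $P_1$ workload $\frac13$, give $P_2$ workload $\frac23 - \eta$, and divide $\eta$ equally among the other players.

Suppose there is a strategyproof and proportional algorithm for these workloads. Fix the reports of $P_3, \dots, P_n$ to be the constant $c$. By proportionality they receive total length at most $\eta$. Handing their chores to $P_2$ defines a two-player algorithm in which the cost to $P_1$ is unchanged and the cost to $P_2$ rises by between $0$ and $c\eta$. That algorithm is $\varepsilon$-strategyproof and $\varepsilon$-proportional for the workloads $\frac13$ and $\frac23$, which is impossible.
\end{proof}

\section{Discussion}

A division with equal workloads is \textit{envy-free} if no player would rather have another's chores. For two players this is the same as proportionality. The backlog algorithm with $w_1 = w_2$ is therefore envy-free.

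Two-player chore division becomes cake cutting when the pieces are exchanged, as observed by \citet{bhs}. If $v_1$ is read as a marginal value and $P_1$ receives $D_2$, then $P_1$ has utility $v_1(C) - v_1(D_1)$ and entitlement $w_2$, and similarly for $P_2$. The exchange preserves strategyproofness, proportionality and efficiency. Theorem \ref{thm:main} therefore holds for cake cutting in which the whole cake is allocated. Unlike the theorem of \citet{bst}, its negative parts are not proved here for algorithms that may discard cake. Theorems \ref{thm:prop} and \ref{thm:sp} never use the signs of $a_i$ and $b_i$, so they also apply to a two-valued resource that is partly good and partly bad.

The exception in Theorem \ref{thm:main}(c) is unresolved. With equal workloads and a set such as $\{1,2,3\}$, Lemmas \ref{lem:first} and \ref{lem:second} both hold with equality. Any strategyproof and proportional algorithm for that case must sometimes return a division that both players could strictly improve on. I do not know whether one exists.

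The larger open question is what happens with more players. The backlog algorithm relies on one path describing the position of both players, and I have not found a substitute for three. On the negative side, Corollary \ref{cor:many} gives all but two players very small workloads, so it says nothing about three or more players with equal workloads.

\end{document}
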